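# Freestyle: Exact Monte-Carlo Rademacher Averages in Near-Linear Time for Poset Families with Small Borders

Claude

*Autonomous unpublished manuscript*

*"I saw the sign"* – Ace of Base, *The Sign*

## Abstract

Computing a Monte-Carlo Empirical Rademacher Average (MCERA) means maximizing a signed sum over a family of patterns. The MCRapper algorithm does so with pruning rules that are valid for all signs. We ask whether the problem is easier because the signs are random, and show that it is much easier. Our algorithm Freestyle returns the *exact* MCERA with high probability, on *every* sample of size $m$, in expected time $m\,\mathrm{polylog}(m)$ per trial. It applies to families with small borders, which include boxes, halfspaces, polynomial threshold functions, and their Boolean combinations of fixed size, in every fixed dimension. For arbitrary signs, the exponent of $m$ must grow with the dimension unless the Exponential Time Hypothesis fails. The analysis rests on an isolation theorem for any family of $N$ sets: beyond a polylogarithmic distance, every competitor loses to the maximizer by at least the square root of their Hamming distance divided by $O(\ln N)$. Both the square root and the logarithm are optimal.

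## 1 Introduction

Patterns mined from a sample are useful only if their observed frequencies are close to the true ones. The MCERA gives sharp simultaneous bounds on these deviations. To compute it, one attaches a random sign to each sample point and finds the pattern with the largest signed support, or *discrepancy*.

Pellegrina, Cousins, Vandin, and Riondato [18] made this approach practical with MCRapper, a branch-and-bound search over a poset of patterns. For binary patterns, it discards a pattern and its descendants when the pattern covers fewer positive signs than the best discrepancy found so far.

This rule weakens as the sample grows. The best discrepancy is roughly $\sqrt m$, while a pattern of constant frequency covers $\Theta(m)$ positive signs. With numerical attributes, the consequence is severe: on boxes in $\mathbb R^p$, the search may visit $\Omega(m^{2p})$ patterns (Sect. 5). A better worst-case rule cannot remove the dependence of the exponent on $p$, under the Exponential Time Hypothesis [8].

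The hard instances, however, use carefully chosen signs, whereas the signs of an MCERA are drawn by the algorithm. We therefore ask:

> *On a worst-case sample, is maximizing the discrepancy for random signs as hard as maximizing it for arbitrary signs?*

**Contributions.** For the usual pattern languages on numerical data, the answer is no.

- We give Freestyle, which computes the exact MCERA with high probability in near-linear expected time for every *bordered* family (Thm. 4.5). The dimension affects only the polylogarithmic factor and the constant. No assumption is made on the sample.
- We prove an isolation theorem for arbitrary families of sets (Thm. 4.2 and Corol. 4.3). Its guarantee does not depend on $m$, and it may be of independent interest.
- We show that halfspaces and threshold conditions are bordered, and that unions and Boolean combinations preserve the property (Thm. 5.1). In our oracle model, bounded VC-dimension alone does not suffice (Prop. 4.6).

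Our results are asymptotic. The constants and the powers of the logarithm are large, and we report no experiments.

## 2 Related Work

The closest work is MCRapper [18]. Its authors suggest looking for probabilistic discrepancy bounds, and Freestyle prunes with such a bound. The bound itself is standard. The new part is the proof that only polylogarithmically many candidates survive it, down to the scale of single points. Later work sharpened the concentration of the MCERA [17], and those results can be applied to our output.

Maximum discrepancy with arbitrary signs is well studied in computational geometry. The fastest published exact algorithms that we know of take $O(m^p)$ time for boxes [1] and for halfspaces [6] in $\mathbb R^p$, $p\ge2$. Giannopoulos et al. [8] prove W[1]-hardness in $p$, and rule out time $m^{o(p)}$ for boxes under the Exponential Time Hypothesis. Matheny and Phillips [13] obtain additive error $\varepsilon m$ for halfspaces in time $\tilde O(m+\varepsilon^{-p})$, which is not near-linear at the accuracy needed here.

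Random inputs have been exploited in special cases. Takaoka [21] gives a fast expected-time algorithm for the maximum subarray of a random matrix. Grill, Valko, and Munos [9] maximize a Brownian path, the analogue of a chain of patterns, with polylogarithmically many queries. These results concern grids in one or two dimensions.

The isolation lemma [16] and the winner-gap bounds of Beier and Vöcking [2] separate the best set from the second best. They allow much more general weights than we do, but the gap they guarantee shrinks polynomially with $m$. Friedlander [7] studies the related stability radius under Gaussian perturbations, also by shifting the noise. Bounds for general Gaussian processes [3] give, at Hamming distance $h$, a gap of order $h/\sqrt{m\ln N}$. Ours is of order $\sqrt h/\ln N$.

We borrow several tools. Version spaces and their boundary sets are due to Mitchell [15]. Refining a version space along a random order is the basis of disagreement-based active learning [4], and Thm. 4.4 bounds a form of Hanneke's disagreement coefficient [10]. We also use the $\varepsilon$-net argument [12], in the randomized incremental style of [5], and the level-one inequality [20].

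## 3 Preliminaries

Let $\mathcal F$ be a nonempty family of functions from $\mathcal X$ to $\{0,1\}$. Let $\mathcal S=(s_1,\dots,s_m)$ be a fixed sample, with repetitions allowed. We identify functions that agree on $\mathcal S$, and write $N$ for the number of distinct ones. Define
$$D(f,g)=\{i: f(s_i)\ne g(s_i)\},\qquad h(f,g)=|D(f,g)|.$$
Running times refer to the real RAM.

### 3.1 Poset families and their borders

A *labeling* $Z$ assigns values in $\{0,1\}$ to some of the sample indices. Its *version space* $V(Z)$ consists of the functions in $\mathcal F$ that take those values.

A *border* of $V(Z)$ is a subset $C\subseteq V(Z)$ with the following property: for every $g\in V(Z)$ and every index $i$, some $c\in C$ has $c(s_i)=g(s_i)$. For example, the minimal and maximal elements of $V(Z)$ in the pointwise order together form a border.

**Definition 3.1.** Let $d\ge1$. The family $\mathcal F$ is *$d$-bordered* if the following hold for every sample and every $j\ge0$.

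- **(B1)** On any $j$ points, $\mathcal F$ realizes at most $(j+2)^d$ labelings.
- **(B2)** For each labeling $Z$ of $j$ points, $V(Z)$ has a border of size at most $(j+2)^d$.
- **(B3)** A deterministic procedure $\mathsf{consistent}(Z)$ returns a member of $V(Z)$, or reports that there is none, in time $O((j+2)^d)$. The returned function can be evaluated at a point in time $O(1)$.

Constants in $O(\cdot)$ time bounds may depend on the family. Borders appear only in the analysis, and are never computed.

### 3.2 Rademacher averages

For a vector $\sigma\in[-1,1]^m$, the *discrepancy* of $f$ is
$$\Delta(f)=\sum_{i=1}^m\sigma_i f(s_i).$$
Given $n$ independent vectors of uniform signs, with discrepancies $\Delta_1,\dots,\Delta_n$, the $n$-MCERA is
$$\hat{\mathsf R}^n_m=\frac1{nm}\sum_{j=1}^n\max_{f\in\mathcal F}\Delta_j(f).\tag{1}$$

Our proofs need less than uniform signs. From now on, the entries of each vector are **independent, lie in $[-1,1]$, and have mean zero and variance at least $v>0$**. Rademacher signs are the case $v=1$.

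We call $f$ *$a$-optimal* if $\Delta(f)\ge\max_g\Delta(g)-a$. For a fixed $f$, put $x_i=(1-2f(s_i))\sigma_i$. The $x_i$ satisfy the same assumptions as the $\sigma_i$, and
$$\Delta(g)-\Delta(f)=\sum_{i\in D(f,g)}x_i\qquad\text{for all }g\in\mathcal F.\tag{2}$$

An event *favors $f$* if it has the form $\{x\in K\}$, where $K\subseteq[-1,1]^m$ is measurable and closed under decreasing coordinates. We use $K$ for both the set and the event. By (2), the event that $f$ is $a$-optimal favors $f$. This monotonicity comes from the functions being binary, and it drives the analysis.

## 4 Freestyle

We first describe the discrepancy near its maximum, and then give the algorithm. All proofs are in App. A.

### 4.1 Discrepancy bounds

Reveal the sample points in a uniformly random order, independent of $\sigma$. For $L>0$, put $a_k=L\sqrt{2m/k}$. Our pruning rule is based on the following bound.

**Theorem 4.1.** *With probability at least $1-(m+1)N^2e^{-L}$, for every $1\le k\le m$ and all $f,g$ that agree on the first $k$ points,*
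$$h(f,g)\le mL/k\qquad\text{and}\qquad\Delta(g)\le\Delta(f)+a_k .$$

For this rule to be effective, few candidates can be nearly optimal. The next result says that a nearly optimal function usually beats all distant functions by a wide margin. It holds for every binary family.

**Theorem 4.2.** *Let $\eta\in(0,1)$, $a\ge0$, $L\ge\ln(4N/\eta)$, and*
$$\gamma=\frac{\eta\,v^{3/2}}{128L}.$$
*Let $K$ be an event that favors $f$, has probability at least $e^{-L}$, and implies that $f$ is $a$-optimal. Conditionally on $K$, with probability at least $1-\eta$, every $g$ with $\gamma\sqrt{h(f,g)}\ge\max\{a,16L\}$ satisfies*
$$\Delta(g)<\Delta(f)+a-\gamma\sqrt{h(f,g)}.$$

**Corollary 4.3 (Isolation).** *Let $L=\ln(4N/\eta)$, let $\gamma$ be as above, and let $f^*$ be the first maximizer of $\Delta$ in a fixed ordering of $\mathcal F$. With probability at least $1-2\eta$,*
$$\Delta(f^*)-\Delta(g)>\gamma\sqrt{h(f^*,g)}\qquad\text{whenever }h(f^*,g)\ge(16L/\gamma)^2 .$$

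The square root is optimal: by Hoeffding's inequality, with probability at least $1-\eta$ all these gaps are at most $\sqrt{2h(f^*,g)\ln(N^2/\eta)}$.

The factor $1/\ln N$ is optimal too. Take all unions of $B$ disjoint blocks of size $\ell$, so that $N=2^B$, and use Rademacher signs. As $\ell\to\infty$, the smallest absolute block sum divided by $\sqrt\ell$ converges in law to the minimum of $B$ independent absolute Gaussians, which is of order $1/B$. Toggling that block gives a competitor at distance $\ell$ with a gap of order $\sqrt\ell/\ln N$.

Isolation confines the nearly optimal functions to a few Hamming balls, but one ball could still contain many candidates. Define
$$U(f,t)=\bigcup_{g:\ h(f,g)<t}D(f,g).$$
This set may be the entire sample, even for halfplanes and $t=2$: take points in convex position and $f=0$. In a bordered family, however, a function with a large $U(f,t)$ is almost never nearly optimal.

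**Theorem 4.4.** *Suppose that $\mathcal F$ satisfies (B2). Let $a\ge0$, $L\ge\ln(8N)$, and $r=2^{12}L^2/v$. If $f$ is $a$-optimal with probability at least $e^{-L}$, then*
$$|U(f,t)|\le(r+2)^{d+1}\,t\qquad\text{for every }t\ge\max\{1,a^2\}.$$

### 4.2 Algorithm

Our main result is the following.

**Theorem 4.5.** *Let $\mathcal F$ be $d$-bordered, let $\delta\in(0,1)$, and put*
$$L=(4d+3)\ln(m+2)+\ln(n/\delta).$$
*On every sample of size $m$, Freestyle returns exactly the value (1) with probability at least $1-\delta$. Its expected running time is*
$$O\big(nm\,(L/v)^{cd^2}\big),$$
*where $c$ is an absolute constant. The probability and the expectation are over the $n$ vectors and the random orders.*

**Algorithm 1: Freestyle.** Run the following search for each of the $n$ vectors, and return the sum of the results divided by $nm$.

```
 1  put the pairs (s_i, σ_i) in uniformly random order
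 2  f ← consistent(∅);  Q ← {(∅, f)};  ν ← Δ(f)
 3  for k = 1, …, m do
 4      foreach node (Z, f) in Q at the start of step k do
 5          Z' ← Z ∪ {k ↦ 1 − f(s_k)};  g ← consistent(Z')
 6          if g exists then
 7              replace (Z, f) by (Z ∪ {k ↦ f(s_k)}, f) and (Z', g)
 8              compute and store Δ(g);  ν ← max{ν, Δ(g)}
 9      delete from Q every node (Z, f) with Δ(f) + a_k < ν
10  return ν
```

A node $(Z,f)$ stands for the version space $V(Z)$, and $f$ is its *representative*. After step $k$, the set $V(Z)$ consists of exactly the functions that agree with $f$ on the first $k$ points.

A node is *split* (line 7) only if its members disagree on the new point, and only then does $Z$ grow. The labelings therefore stay short, and the calls to $\mathsf{consistent}$ stay cheap. Line 9 prunes according to Thm. 4.1, so with high probability the node containing a maximizer survives.

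The running time has the following explanation. A representative that survives step $k$ is $2a_k$-optimal. By Thm. 4.2, such representatives cluster in balls of radius about $m/k$, up to polylogarithmic factors. By Thm. 4.4, the members of one ball disagree only on a set of about $m/k$ points. Only polylogarithmically many of those points are among the first $k$. By (B1), a ball then contains only polylogarithmically many representatives.

### 4.3 The role of borders

Condition (B2) cannot be dropped, even if calls to $\mathsf{consistent}$ cost one unit of time.

**Proposition 4.6.** *Fix an integer $d\ge1$ and use Rademacher signs. Consider a randomized algorithm that accesses $\mathcal F$ only through $\mathsf{consistent}$. Suppose that it returns $\max_f\Delta(f)$ with probability at least $2/3$ for every family that is closed under subsets and satisfies (B1). Then on some such family it makes $\Omega(m^d)$ calls in expectation.*

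## 5 Applications

Many pattern languages can be built from two basic families.

**Theorem 5.1.**

1. *The conditions "attribute $\le\theta$", $\theta\in\mathbb R$, on a fixed attribute form a $1$-bordered family.*
2. *Halfspaces in $\mathbb R^p$ are $(p+2)$-bordered.*
3. *A union of $k$ families, each $d$-bordered, is $(d+\lceil\log_2k\rceil)$-bordered.*
4. *If each $\mathcal F_i$ is $d_i$-bordered and $\phi:\{0,1\}^k\to\{0,1\}$ is fixed, then $\{\phi(f_1,\dots,f_k):f_i\in\mathcal F_i\}$ is $(1+2\sum_id_i)$-bordered.*

**Corollary 5.2.** *For boxes or halfspaces in $\mathbb R^p$, and for every sample, the exact $n$-MCERA can be computed with probability at least $1-\delta$ in expected time*
$$nm\,\big(p\ln(m+2)+\ln(n/\delta)\big)^{O(p^2)},$$
*up to a factor depending only on $p$.*

For fixed $p$ and $k$, near-linear time also follows for unions of $k$ boxes, intersections of $k$ halfspaces, and decision trees with $k$ axis-parallel or oblique splits. Polynomial threshold functions of fixed degree are halfspaces in the space of monomials, so they are covered too.

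**Comparison with MCRapper.** Fix $p$, take $n=1$, and place $m/(2p)$ distinct points on each of the $2p$ coordinate half-axes. Boxes containing the origin cut out $(m/(2p)+1)^{2p}$ subsets. By symmetry, at least half of these contain at least $m/2$ points.

With high probability, every box has $|\Delta|=O(\sqrt{m\ln m})$. Each of these large subsets, and each of its ancestors, then covers at least $m/5$ positive signs, which exceeds the maximum discrepancy. MCRapper thus visits $\Omega(m^{2p})$ patterns on this sample, while Freestyle takes near-linear time.

**Deviation bounds.** Any statement in terms of the $n$-MCERA of $\mathcal F$ that holds with probability $1-\eta$ also holds for the output of Freestyle, with probability $1-\eta-\delta$. This includes the supremum deviation bounds of [17, 18]. Centering the range of the functions, as done in [18], does not change the maximizers.

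**Resampled labels.** Resampling methods for significant pattern mining, such as [19], maximize a quality measure under random labels $\xi_i\sim\mathrm{Bernoulli}(q)$. The centered quality $\sum_i(\xi_i-q)f(s_i)$ is covered by Thm. 4.5, with $v=q(1-q)$.

## 6 Conclusion

Random signs reduce the cost of exact discrepancy maximization to near-linear time, for every bordered family and every sample. The maximizer is isolated at all but the smallest scales, and its close competitors differ from it on few points.

Three questions remain. One is whether the power of the logarithm can be made small enough for practice. Another is whether optimality can also be *certified* in near-linear time. The third is what happens for real-valued poset families, where (2) fails.

## A Appendix

### A.1 Missing Proofs

We use three standard facts.

- *Hoeffding's lemma.* For independent centered $x_i\in[-1,1]$, we have $\mathbb E e^{\langle b,x\rangle}\le e^{\|b\|_2^2/2}$. Hence a sum of $\ell$ of them exceeds $\sqrt{2\ell L}$ with probability at most $e^{-L}$.
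- *Harris's inequality* [11]. Two bounded, coordinatewise nonincreasing functions of independent real variables have nonnegative covariance.
- *Chernoff bounds.* Let $M$ be a sum of independent $[0,1]$-valued variables, or a hypergeometric variable, with mean $\mu$. Then $\Pr(M\le\mu/2)\le e^{-\mu/8}$. Also, $\Pr(M\ge u)\le e^{-u/6}$ whenever $u\ge2\mu$.

**Proof of Thm. 4.1.** A pair at distance $h>mL/k$ agrees on the first $k$ points with probability at most $(1-h/m)^k\le e^{-L}$. By (2), an ordered pair violates $\Delta(g)-\Delta(f)\le\sqrt{2Lh(f,g)}$ with probability at most $e^{-L}$. Take a union bound over these at most $mN^2+N^2$ events, and note that $\sqrt{2L\cdot mL/k}=a_k$. ∎

Both Thm. 4.2 and Thm. 4.4 rely on the barycenter of the event $K$. The next lemma shows that it has a small norm, yet puts substantial weight on every large set $D(f,g)$. For a vector $b$, write $b(D)=\sum_{i\in D}b_i$.

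**Lemma A.1.** *Let $K$ be an event that favors $f$, has probability at least $e^{-L}$, and implies that $f$ is $a$-optimal. Put $b_i=-\mathbb E[x_i\mid K]$. Then:*

1. *$0\le b_i\le1$ and $\|b\|_2^2\le2L$.*
2. *If $\ell=h(f,g)$ satisfies $\sqrt{v\ell}\ge\max\{1,8a\}$, then $b(D(f,g))\ge\sqrt{v\ell}/8$.*

*Proof.* Clearly $b_i\le1$, and Harris's inequality applied to $-x_i$ and $\mathbf 1_K$ gives $b_i\ge0$. By Jensen's inequality and Hoeffding's lemma,
$$e^{\|b\|_2^2}\le\mathbb E\big[e^{-\langle b,x\rangle}\mid K\big]\le e^{L}e^{\|b\|_2^2/2}.$$
This proves part 1.

For part 2, let $Y=\sum_{i\in D(f,g)}x_i$ and $w=\mathbb EY^2\ge v\ell\ge1$. Then $\mathbb EY^4\le w+3w^2\le4w^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{w^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt{v\ell}}2 .$$
On $K$ we have $Y\le a$, by (2). The function $(a-Y)_+$ is nonincreasing in $x$, so Harris's inequality yields
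$$b(D(f,g))=\mathbb E[(a-Y)_+\mid K]-a\ \ge\ \mathbb E(a-Y)_+-a\ \ge\ \tfrac12\mathbb E|Y|-a\ \ge\ \frac{\sqrt{v\ell}}8 .\qquad∎$$

**Proof of Thm. 4.2.** We push $x$ slightly in the direction $-b$. This creates the required margins while changing probabilities very little.

*The coupling.* Take $b$ from Lemma A.1, and let $\lambda=\eta/(8L)\le1/8$. Let $y_i$ have density $z\mapsto1-\lambda b_iz$ with respect to the law of $x_i$. This is a probability density because $x_i$ is centered. It is nonincreasing, so $y_i$ is stochastically smaller than $x_i$. Couple them so that $y_i\le x_i$, independently over $i$. Then
$$\mathbb E[x_i-y_i]=\lambda b_i\operatorname{Var}(x_i)\ge\lambda vb_i .$$

*The margins.* Call $g$ *far* if $\ell=h(f,g)$ satisfies $\gamma\sqrt\ell\ge\max\{a,16L\}$. Since $\gamma\le\sqrt v/8$, part 2 of the lemma applies to every far $g$. The variable
$$M_g=\sum_{i\in D(f,g)}\frac{x_i-y_i}2$$
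is a sum of independent $[0,1]$-valued terms. Its mean is at least $\lambda v^{3/2}\sqrt\ell/16=\gamma\sqrt\ell$. Hence
$$\Pr\big(2M_g\le\gamma\sqrt\ell\,\big)\le e^{-\gamma\sqrt\ell/8}\le e^{-2L}.$$

Let $A$ be the set of $z\in K$ such that $z(D(f,g))<a-\gamma\sqrt{h(f,g)}$ for all far $g$. Suppose that $x\in K$ and that $2M_g>\gamma\sqrt{h(f,g)}$ for all far $g$. Then $y\in K$, because $y\le x$. Also $y(D(f,g))=x(D(f,g))-2M_g\le a-2M_g$, so $y\in A$. Therefore
$$\Pr(y\in A)\ge\Pr(K)-Ne^{-2L}\ge(1-\eta/4)\Pr(K).\tag{3}$$

*The change of measure.* The density of $y$ with respect to the law of $x$ is
$$\rho(z)=\prod_i(1-\lambda b_iz_i)\le e^{-\lambda\langle b,z\rangle}.$$
Thus $\mathbb E\rho(x)^{1/\lambda}\le e^{\|b\|_2^2/2}\le e^L$. By Hölder's inequality,
$$\Pr(y\in A)\le e^{\lambda L}\Pr(x\in A)^{1-\lambda}.\tag{4}$$

Put $\pi=\Pr(x\in A\mid K)$. Combining (3), (4), and $\Pr(K)\ge e^{-L}$ gives
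$$\pi^{1-\lambda}\ge(1-\eta/4)\,e^{-\lambda L}\Pr(K)^\lambda\ge(1-\eta/4)\,e^{-\eta/4}\ge1-\eta/2 .$$
Since $2(1-\lambda)\ge1$, we get $\pi\ge(1-\eta/2)^2\ge1-\eta$. By (2), this is the claim. ∎

**Proof of Corol. 4.3.** Let $K_f$ be the event $\{f^*=f\}$. It requires the sums in (2) to be negative for functions before $f$, and nonpositive for those after it. So $K_f$ favors $f$.

The events $K_f$ partition the probability space. Those of probability less than $e^{-L}$ have total probability at most $Ne^{-L}=\eta/4$. Apply Thm. 4.2 with $a=0$ to each of the others. ∎

**Proof of Thm. 4.4.** We construct a short labeling that excludes all distant functions and retains many close ones.

Take $b$ from Lemma A.1, for the event that $f$ is $a$-optimal. Put $t'=rt/4=2^{10}L^2t/v$. Form a random set $J$ by including each index $i$ independently with probability
$$q_i=\min\Big\{\frac{256L\,b_i^2}{v},\ \frac1{2t}\Big\}.$$
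Let $Z$ label $J$ according to $f$, and let $H=\{i:q_i=1/(2t)\}$.

*Distant functions are excluded.* Let $D=D(f,g)$ have size $\ell\ge t'$. Then $\sqrt{v\ell}\ge32L\sqrt t\ge\max\{1,8a\}$, so $b(D)\ge\sqrt{v\ell}/8$. One of two cases holds, and in each we apply the Cauchy–Schwarz inequality.

- If $b(D\cap H)\ge\sqrt{v\ell}/16$, then $\|b\|_2^2\le2L$ gives $|D\cap H|\ge v\ell/(512L)$. Hence $q(D)\ge v\ell/(1024Lt)\ge L$.
- If $b(D\setminus H)\ge\sqrt{v\ell}/16$, then $\sum_{i\in D\setminus H}b_i^2\ge v/256$. Hence again $q(D)\ge L$.

So $J$ misses $D$ with probability at most $e^{-L}$. With probability at least $1-Ne^{-L}\ge7/8$, every member of $V(Z)$ is at distance less than $t'$ from $f$.

Moreover $\mathbb E|J|\le512L^2/v=r/8$, so $|J|\le r$ with probability at least $7/8$. Call $J$ *good* if both properties hold. This has probability at least $3/4$.

*Close functions are retained.* Assume that $U=U(f,t)$ is nonempty. For each $i\in U$, choose $g_i$ with $h(f,g_i)<t$ and $i\in D(f,g_i)$. Since $q(D(f,g_i))\le1/2$, we have $g_i\in V(Z)$ with probability at least $1/2$. With probability at least $1/4$, this happens and $J$ is good. By averaging, some good $J$ has $g_i\in V(Z)$ for at least $|U|/4$ indices $i$.

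*Using the border.* Fix this $J$, and take a border $C$ of $V(Z)$ with $|C|\le(r+2)^d$. Each of these indices belongs to $D(f,c)$ for some $c\in C$, because some $c$ has $c(s_i)=g_i(s_i)\ne f(s_i)$. Each $D(f,c)$ has fewer than $t'$ elements. Therefore
$$|U|\le4t'(r+2)^d\le(r+2)^{d+1}t.\qquad∎$$

**Proof of Thm. 4.5.** We show that one search fails with probability at most $\delta/n$ and takes expected time $O(m(L/v)^{cd^2})$. By (B1), $N\le(m+2)^d$, so $L\ge\ln(8N)$.

*Phases and parameters.* For each power of two $\kappa<m$, *phase $\kappa$* consists of the steps $\kappa<k\le\kappa'$, where $\kappa'=\min\{2\kappa,m\}$. There are at most $L$ phases. The initialization and step 1 cost $O(m)$. With $r$ as in Thm. 4.4, put
$$\gamma=\frac{v^{3/2}}{256L},\qquad t_\kappa=\Big(\frac{16a_\kappa}{\gamma}\Big)^2=\frac{2^{25}L^4m}{v^3\kappa},\qquad u=\frac{2^{27}L^4}{v^3}(r+2)^{d+1}.$$

Call $f$ *$\kappa$-likely* if it is $2a_\kappa$-optimal with probability at least $e^{-L}$. This property does not depend on the random order or on the realized $\sigma$. For such an $f$, Thm. 4.4 gives
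$$|U(f,t_\kappa)|\le\frac{um}{4\kappa}.\tag{5}$$

*Good events.* Consider the following events.

- $\mathsf E_1$: the conclusion of Thm. 4.1 holds.
- $\mathsf E_2$: for each $\kappa$, every $2a_\kappa$-optimal function is $\kappa$-likely.
- $\mathsf E_3$: for each $\kappa$ and each $\kappa$-likely $f$, at most $u$ of the first $\kappa'$ points lie in $U(f,t_\kappa)$.

By a union bound, $\mathsf E_2$ fails with probability at most $mNe^{-L}$. The event $\mathsf E_3$ depends only on the order. By (5), each count in it is hypergeometric with mean at most $u/2$. Since $u\ge6L$, it also fails with probability at most $mNe^{-L}$. Thus $\mathsf E=\mathsf E_1\cap\mathsf E_2\cap\mathsf E_3$ fails with probability at most
$$4mN^2e^{-L}\le(m+2)^{-(2d+1)}\,\delta/n .$$

There are never more than $N$ nodes, so the search always takes time $O((m+2)^{2d+1})$. The complement of $\mathsf E$ therefore contributes $O(1)$ to the expected time.

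*Correctness.* By induction, after step $k$ the nodes have disjoint version spaces. Each consists of all the functions that agree with its representative on the first $k$ points.

Fix a maximizer $f^*$ and assume $\mathsf E_1$. At line 9 of step $k$, the representative $f$ of the node containing $f^*$ satisfies
$$\Delta(f)+a_k\ge\Delta(f^*)\ge\nu .$$
This node is never deleted. After step $m$ its representative equals $f^*$ on the sample, so the search returns $\Delta(f^*)$.

The same inequality gives $\nu\ge\Delta(f)\ge\Delta(f^*)-a_k$. Consequently, on $\mathsf E_1$,
$$\text{every representative surviving step }k\text{ is }2a_k\text{-optimal.}\tag{6}$$

*The number of representatives.* Fix an order satisfying $\mathsf E_3$, and fix a phase $\kappa$. Let $T$ be the set of representatives after step $\kappa'$ in the run that omits line 9. Since $\mathsf{consistent}$ is deterministic, $T$ does not depend on $\sigma$. It contains every representative used by the actual run up to step $\kappa'$. Its members are pairwise distinct on the first $\kappa'$ points.

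Let $T'$ be the set of $\kappa$-likely members of $T$, and let $B_\kappa$ be the number of members of $T'$ that are $2a_\kappa$-optimal. On $\mathsf E$, by (6) and $\mathsf E_2$, at most $B_\kappa$ distinct representatives are processed on line 4 during the phase.

Fix $f\in T'$. The members of $T$ at distance less than $t_\kappa$ from $f$ agree outside $U(f,t_\kappa)$. They must therefore be distinct on the at most $u$ points of $U(f,t_\kappa)$ among the first $\kappa'$. By (B1),
$$|\{g\in T:h(f,g)<t_\kappa\}|\le(u+2)^d.\tag{7}$$

Let $W_f$ be the event that $\Delta(g)<\Delta(f)$ for all $g$ with $h(f,g)\ge t_\kappa$. Apply Thm. 4.2 with $\eta=1/2$ and $a=2a_\kappa$. Since $\gamma\sqrt{t_\kappa}=16a_\kappa\ge\max\{2a_\kappa,16L\}$, we obtain
$$\Pr(f\text{ is }2a_\kappa\text{-optimal})\le2\Pr(W_f).$$

If $W_f$ and $W_g$ both hold, then $h(f,g)<t_\kappa$, as otherwise each function would strictly beat the other. By (7), at most $(u+2)^d$ of the events $W_f$, $f\in T'$, hold simultaneously. Hence
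$$\mathbb E_\sigma B_\kappa\le2\sum_{f\in T'}\Pr(W_f)\le2(u+2)^d.\tag{8}$$

*The cost of a representative.* Assume $\mathsf E$. A node processed in phase $\kappa$ descends from a node that survived step $\kappa$. The representative $f_0$ of that ancestor is $\kappa$-likely. By $\mathsf E_1$, all members of its version space are within distance $mL/\kappa<t_\kappa$ of $f_0$.

Its descendants can thus be split only at points of $U(f_0,t_\kappa)$. By $\mathsf E_3$, each line of descent has at most $u$ splits in the phase. This has two consequences.

- Every labeling passed to $\mathsf{consistent}$ has at most $uL+2$ entries.
- The nodes sharing a representative form one line of descent, so they trigger at most $u$ discrepancy computations in the phase.

A representative therefore costs $O(m(uL+4)^d+um)$ per phase. By (8), the expected total time is
$$O\big(mL\,(u+2)^d(uL+4)^d\big).$$
Since $u=(L/v)^{O(d)}$ with an absolute constant in the exponent, the theorem follows. ∎

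**Proof of Prop. 4.6.** Let $\mathcal F_0$ consist of all subsets of $\{1,\dots,m\}$ of size at most $d-1$. Obtain $\mathcal F_1$ by adding $4^{d+1}$ independent uniformly random $d$-subsets. Both families are closed under subsets and satisfy (B1). Let $\mathsf{consistent}(Z)$ return the set of points labeled $1$ if that set is in the family, and report failure otherwise. This is a valid oracle.

Run the algorithm on both families with the same signs and coins. Let $R$ be its expected number of calls on $\mathcal F_0$. The runs can differ only if the run on $\mathcal F_0$ makes a call whose positive set is an added set. This has probability at most $4^{d+1}R/\binom md$.

With probability $1-o(1)$, at least $m/3$ signs are positive. Given such signs and large $m$, each added set is entirely positive with probability at least $4^{-d}$. So with probability at least $1-e^{-4}-o(1)$, the two maxima are $d-1$ and $d$.

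The two outputs then differ with probability at least $1/3-e^{-4}-o(1)\ge1/4$. Hence $R\ge\binom md/4^{d+2}$. ∎

**Proof of Thm. 5.1 and Corol. 5.2.**

*Part 1.* There are at most $j+1$ labelings of $j$ points. A nonempty version space is a chain, and its two ends form a border. One scan finds a consistent threshold.

*Part 2.* Write $f_w(s)=\mathbf 1[\langle w,\tilde s\rangle\ge0]$, where $\tilde s=(s,1)$ and $w\in\mathbb R^{p+1}$. By slightly increasing the last coordinate of $w$, we can realize the same function on the sample with no zero inner products.

The VC-dimension is $p+1$, so Sauer's lemma gives at most $(j+1)^{p+1}$ labelings, and (B1) holds. Consistency amounts to $j$ linear constraints of the form $\pm\langle w,\tilde s_i\rangle\ge1$. In fixed dimension, these can be solved in linear time [14], which gives (B3).

For (B2), suppose that $V(Z)\neq\emptyset$. Let $P$ be the cone defined by the weak sign constraints of $Z$, and let $w_0$ satisfy these constraints strictly. The cone is generated by a set $G$ consisting of a basis of its lineality space, the negatives of that basis, and one vector on each extreme ray of its pointed part. Each such ray is determined by at most $p$ constraints. Thus
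$$|G|\le2(p+1)+(j+1)^p\le(j+2)^{p+2}.$$

Choose $\varepsilon>0$ so small that replacing $z\in G$ by $z+\varepsilon w_0$ preserves the sign of every nonzero $\langle z,\tilde s_i\rangle$. The functions $f_{z+\varepsilon w_0}$ belong to $V(Z)$.

Now take a member of $V(Z)$, realized by a vector $w\in P$ with no zero inner products. Since $w$ is a nonnegative combination of $G$, for each $i$ some $z\in G$ has $\langle z,\tilde s_i\rangle$ of the same strict sign as $\langle w,\tilde s_i\rangle$. So the functions $f_{z+\varepsilon w_0}$ form a border.

*Part 3.* Add the numbers of labelings, take the union of the borders, and try each oracle. All three conditions follow from $k\le(j+2)^{\lceil\log_2k\rceil}$.

*Part 4.* Put $d'=\sum_id_i$. On $j$ points there are at most $(j+2)^{d'}$ tuples $(Z_1,\dots,Z_k)$ of realizable labelings, which gives (B1).

For each tuple that $\phi$ maps to $Z$, choose a border $C_i$ of the version space of $Z_i$ in $\mathcal F_i$, as in (B2). Collect all the functions $\phi(c_1,\dots,c_k)$ with $c_i\in C_i$. This gives at most $(j+2)^{2d'}$ members of $V(Z)$.

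They form a border. Indeed, given $\phi(f_1,\dots,f_k)\in V(Z)$ and a sample point $s$, use the tuple induced by the $f_i$ and choose each $c_i$ with $c_i(s)=f_i(s)$.

For (B3), list the labelings of each $\mathcal F_i$ on the $j$ points, together with functions realizing them, by extending one point at a time. Then test all tuples. The time is $O((j+2)^{2d'+1})$.

Finally, on a finite sample, boxes are a fixed Boolean combination of $2p$ threshold families, so they are $(4p+1)$-bordered. Corol. 5.2 follows from Thm. 4.5 with $v=1$. ∎
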